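\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vbar}{\bar v}
\newcommand{\out}{\varnothing}

\begin{document}

\title{The Price of Consent: Voting Quotas and the Free-Rider Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agenda-setter finances a public good by taxing privately informed voters, and may overrule a share $\alpha$ of them. Utilities are linear, types and projects are bounded, costs are convex, and the outside option is type-dependent. Mechanisms must be strategy-proof and non-confiscatory: no voter faces terms that all of her possible types would refuse. I show that in large electorates the worst-case loss of surplus per voter, relative to the largest gap between two voters' gains, is exactly $\max\{0,1-\sqrt{2\alpha}\}$. The free-rider problem therefore survives every fixed supermajority share and disappears at simple majority, where the agenda-setter can also take the whole surplus. The bound is attained without a prior, with all constraints holding at every profile, by a mechanism that may treat identical voters differently. For i.i.d.\ types with full support, I also solve the agenda-setter's problem up to a vanishing amount per voter: a referendum with two tax levels is optimal.
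\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much consent has to be given up in order to finance a public good. If every citizen has a veto, the answer of \citet{mailath1990} is bleak: a large economy may almost never undertake a project that is almost surely worth its cost. Actual constitutions require only a quota of favourable votes. Since \citet{buchanan1962}, this quota has been understood to trade off the cost of reaching agreement against the risk of being exploited.

\citet{vb2024} turns the quota into a constraint of a mechanism design problem. A self-interested agenda-setter must elicit every voter's type in dominant strategies, but must satisfy the \emph{ex post} participation constraints of a winning coalition only. That paper studies the choice of the coalition and of the public-good level. Its framework also makes it possible to ask which quotas overcome the free-rider problem, and how much surplus is lost under the others.

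Some limit on coercion is needed for the question to be interesting, since otherwise a single outvoted citizen could be made to pay for everything. I require that a voter never face terms which \emph{all} of her possible types would refuse, and call this \emph{non-confiscation}. Utilities are linear, types and projects are bounded, and costs are convex. Both types and projects may be multidimensional.

The first main result gives the exact worst-case cost of every quota. Suppose that a share $\alpha$ of the voters can be overruled, and normalize to one the largest gap between two voters' gains from a project. In large electorates, the worst-case loss of surplus per voter is
\[
\Lambda(\alpha)=\max\{0,\;1-\sqrt{2\alpha}\}.
\]
\begin{center}
\begin{tabular}{l|ccccc}
required majority & $1/2$ & $3/5$ & $2/3$ & $3/4$ & unanimity\\ \hline
$\Lambda$ & $0$ & $0.106$ & $0.184$ & $0.293$ & $1$
\end{tabular}
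\end{center}
\medskip

The guarantee is delivered by a deterministic mechanism which uses no prior. At every profile of types, it balances the budget and wins the vote. Conversely, for every majority share above one half there are economies in which provision collapses and a loss arbitrarily close to $\Lambda(\alpha)$ is unavoidable. The collapse under unanimity is the case $\alpha=0$.

The same function measures how far, in the worst case, the agenda-setter's own payoff falls short of the first-best surplus. Hence the quotas which always overcome free-riding are exactly those which always let the agenda-setter take the whole surplus.

The intuition for the threshold is simple. Put the voters in pairs, and charge each one her partner's value for the project. Nobody sets her own price. The revenue equals the sum of the values, and in each pair the voter with the higher value is content. The work lies in making the project respond to the reports, and in securing a supermajority at the smallest cost at \emph{every} profile.

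The second main result concerns a given prior with full support and i.i.d.\ types. Up to a vanishing amount per voter, the agenda-setter can do no better than a referendum with two tax levels. The revenue per voter is the \emph{concave envelope} of the quantile function of willingness to pay, evaluated at $\alpha$. Under simple majority this is at least the mean willingness to pay, and strictly more unless its distribution is uniform.

Both mechanisms may treat voters with the same type differently. For the first result this cannot be avoided. For the second it can, if the prior is atomless and the agenda-setter needs to break even only on average.

Section~\ref{sec:app} describes applications and Section~\ref{sec:lit} the literature. Sections~\ref{sec:model} and~\ref{sec:sb} set up the problem. Section~\ref{sec:ordered} solves a special case exactly, and Section~\ref{sec:main} states the main results. Sections~\ref{sec:impl} and~\ref{sec:ext} discuss their implications and assumptions, and Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

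\section{Applications}\label{sec:app}

\subsection*{Local public finance} Tax and bond measures often need three fifths or two thirds of the votes. The function $\Lambda$ bounds the surplus that such a requirement must destroy when the contributions can be designed freely, subject to non-confiscation.

\subsection*{Organizations} Creditor committees, owners' associations and token-holder assemblies bind their dissenters by a qualified majority, and their proposals come from an interested party. The results describe what that party gains by offering different terms to different members.

\section{Related Literature}\label{sec:lit}

\subsection*{Mechanisms for public goods.} The limits of voluntary provision are established by \citet{guth1986}, \citet{rob1989} and \citet{mailath1990}. Known ways around them include costs that grow slowly with the population \citep{hellwig2003,xi2021} and exclusion from use \citep{norman2004}. \citet{gruner2012} keep every participation constraint but let the outside option be a majority vote. Here the good is non-excludable, its cost may be proportional to the population, and only the number of participation constraints is reduced. Unlike in \citet{cremer1988}, full extraction of the surplus uses no correlation.

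\subsection*{Political economy and mechanism design.} The agenda-setter model goes back to \citet{romer1978}. \citet{gersbach2002} obtains efficient provision from majority rules that vary with the proposal. \citet{serizawa1999} and \citet{bierbrauer2016} show how symmetry and coalition-proofness, respectively, lead to voting mechanisms. I keep the quota fixed and consider individual deviations only.

\subsection*{Methods.} The payments in Theorem~\ref{thm:main} are those of \citet{groves1973}. Setting one agent's price from other agents' messages appears in \citet{walker1981} and in the single-sample auctions of \citet{dry2015}. The derandomization follows the approach to auctions of \citet{aggarwal2011} and \citet{benzwi2015}. Concavification in quantile space is the ironing of \citet{myerson1981}, and the smallness of average influence is the theme of \citet{alnajjar2000}. The modular sums in Section~\ref{sec:ext} are adapted from \citet{bian2023}.

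\subsection*{Closest contributions.} The model and the quota constraint are due to \citet{vb2024}. That paper gives virtual-value conditions for one-dimensional types, and leaves multidimensional types open. It does not quantify the loss caused by a quota. I depart from it by bounding the project, letting the mechanism select the outside option, making non-confiscation explicit, and postponing anonymity to Section~\ref{sec:ext}. The negative half of Theorem~\ref{thm:main} extends the argument of \citet{mailath1990} to supermajorities. To my knowledge, the threshold of one half, the function $\Lambda$ and the solution in Theorem~\ref{thm:opt} are new.

\section{Model}\label{sec:model}

There are $n=m+1$ agents: an agenda-setter $a$ and voters $1,\dots,m$, with $m\ge2$. Types lie in a compact set $\Theta\subset\R^d$. The agenda-setter's type $\theta_a$ is known, whereas the voters' types $\theta=(\theta_1,\dots,\theta_m)$ are private.

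A project is a point of a compact convex set $K\subset\R^d$. Its cost $c:K\to\R_+$ is convex and continuous. Type $z$ obtains $z\cdot x-t$ from project $x$ and tax $t$. The outside option, denoted $\out$, yields $\vbar(z)$, where $\vbar$ is any continuous function. The gain over the outside option is thus
\[
w(z,x)=z\cdot x-\vbar(z)\quad\text{for }x\in K,\qquad w(z,\out)=0,\qquad c(\out)=0 .
\]
The preferences $\theta_i\phi(g)-t_i$ of \citet{vb2024}, with a bounded public-good level $g$, correspond to $d=1$, $x=\phi(g)$ and $c=\phi^{-1}$.

Write $b(x)=w(\theta_a,x)-c(x)$. Total surplus and first-best surplus are
\[
W(\theta,x)=b(x)+\sum_{i=1}^m w(\theta_i,x),\qquad S(\theta)=\max_{x\in K\cup\{\out\}}W(\theta,x)\ge0 .
\]
The extent of private information is measured by
\[
B=\max_{x\in K}\ \max_{z,z'\in\Theta}\ \bigl[w(z,x)-w(z',x)\bigr].
\]

In the \emph{standard economy}, $\Theta$ is an interval, $K=[0,1]$, $\vbar=0$ and $c(x)=\gamma mx$ for some $\gamma\ge0$. There I identify $\out$ with $x=0$.

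\section{Second-best Mechanisms}\label{sec:sb}

A mechanism consists of measurable functions $x:\Theta^m\to K\cup\{\out\}$ and $t_i:\Theta^m\to\R$. The agenda-setter pays $c(x)-\sum_i t_i$, so the budget is balanced. Net utilities are
\[
U_i(\theta)=w(\theta_i,x(\theta))-t_i(\theta),\qquad U_a(\theta)=b(x(\theta))+\sum_i t_i(\theta),
\]
and they add up to $W(\theta,x(\theta))$.

A proposal needs $q\in\{1,\dots,n\}$ votes, including the agenda-setter's. So $k=n-q$ voters can be overruled, and I write $\alpha=k/m$.

\begin{definition}
A mechanism is \emph{admissible} if it satisfies the following conditions.
\begin{itemize}
\item[(IC)] $U_i(\theta)\ge w(\theta_i,x(z,\theta_{-i}))-t_i(z,\theta_{-i})$ for all voters $i$, all $\theta$ and all $z\in\Theta$.
\item[(Q)] At every $\theta$, $U_a(\theta)\ge0$ and at most $k$ voters have $U_i(\theta)<0$.
\item[(NC)] For every voter $i$ and every $\theta_{-i}$, some $z\in\Theta$ has $U_i(z,\theta_{-i})\ge0$.
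\end{itemize}
\end{definition}

The first two conditions are the incentive and quota constraints of \citet{vb2024}. The third is non-confiscation. It holds whenever the participation constraint binds for some type, as it does in the solutions proposed there.

Two lemmas will be used repeatedly. The first is the familiar argument of \citet{groves1973}.

\begin{lemma}\label{lem:groves}
Let $\chi$ be a function on $K\cup\{\out\}$, and let $x(\theta)$ maximize $W(\theta,x)-\chi(x)$, with maximum $M(\theta)$. For any functions $h_i$, the taxes which yield $U_i(\theta)=M(\theta)-h_i(\theta_{-i})$ satisfy \textup{(IC)}.
\end{lemma}

The second bounds what the right to overrule $k$ voters is worth.

\begin{lemma}\label{lem:dissent}
In the standard economy, let types be i.i.d.\ with distribution $F$ and density $f\ge s>0$. Put $\psi(z)=z-(1-F(z))/f(z)$. Every admissible mechanism satisfies
\[
\E\sum_i t_i\le\E\Bigl[x(\theta)\Bigl(\sum_i\psi(\theta_i)+\frac ks\Bigr)\Bigr].
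\]
\end{lemma}

\section{Ordered Types}\label{sec:ordered}

I begin with a case in which no approximation is needed. Say that types are \emph{ordered} if, of any two types, one has the weakly larger gain $w(\cdot,x)$ for all projects $x$. This holds, for instance, if $d=1$, $K\subset\R_+$ and $\vbar$ is non-increasing.

Split the voters into pairs, with one triple if $m$ is odd. Let $\sigma$ be a permutation whose cycles are these groups. The \emph{partner mechanism} chooses a first-best outcome and sets taxes so that
\begin{equation}\label{eq:partner}
U_i(\theta)=S(\theta)-S(\theta_{\sigma(i)},\theta_{-i}).
\end{equation}
In words, a voter keeps what she adds to the surplus relative to a copy of her partner.

\begin{proposition}\label{prop:partner}
If types are ordered and $q\le\lceil n/2\rceil$, the partner mechanism is admissible and efficient, and $U_a(\theta)\ge S(\theta)$ for every $\theta$.

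If $q>\lceil n/2\rceil$, there is a standard economy with i.i.d.\ uniform types in which every admissible mechanism has $\E U_a<\E S$.
\end{proposition}

For odd $n$, the quota $\lceil n/2\rceil$ is simple majority. An agenda-setter who needs a simple majority and has no prior then does at least as well as one who observes every type but needs unanimity.

When types are not ordered, both members of a pair can lose under \eqref{eq:partner}. Moreover, pairs cannot guarantee a supermajority. The next section deals with both difficulties.

\section{Main Results}\label{sec:main}

Recall that $\Lambda(\alpha)=\max\{0,1-\sqrt{2\alpha}\}$.

\begin{theorem}\label{thm:main}
\textup{(i)} There is a constant $C$, depending only on $\Theta$, $K$ and $\vbar$, such that for all $m$, $q$, $c$ and $\theta_a$ some admissible mechanism satisfies
\[
\min\bigl\{W(\theta,x(\theta)),\,U_a(\theta)\bigr\}\ \ge\ S(\theta)-mB\Lambda(\alpha)-Cm^{3/4}(\log m)^{1/4}
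\]
at every profile $\theta$. If $q\le\lceil n/2\rceil$, the right-hand side can be replaced by $S(\theta)-C\sqrt m$.

\textup{(ii)} Let $0\le\alpha_0<1/2$ and $0<\varepsilon<\Lambda(\alpha_0)$. In the standard economy with $\Theta=[0,1]$, where $B=1$, there are a cost $\gamma$ and a positive density $f$ with the following property. If types are i.i.d.\ from $f$ and $k/m\to\alpha_0$, then $\E S/m\ge\Lambda(\alpha_0)-\varepsilon$, whereas every sequence of admissible mechanisms has
\[
\E x(\theta)\to0,\qquad \E W(\theta,x(\theta))/m\to0,\qquad \E U_a/m\to0 .
\]
\end{theorem}

To see where the square root comes from, fix a project and rank the voters' gains. Take the lowest share $s$ of these gains and hand them out at random as prices. Charge the remaining voters the lowest possible gain. Revenue falls short of the total gain by at most $(1-s)B$ per voter. A voter objects only if she draws a price ranked above her own gain, which happens to a share $s^2/2$ of the electorate. The quota therefore allows $s=\sqrt{2\alpha}$.

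The proof turns this lottery into a mechanism in three steps. A quadratic penalty makes the project insensitive to any single report. The local lemma replaces the random prices by functions of the other voters' reports which work at all profiles at once. Finally, Groves payments with a hurdle for leaving the outside option make incentives and participation exact.

Theorem~\ref{thm:main} concerns the worst case. Suppose now that types are i.i.d.\ from a distribution $F$ with support $\Theta$. For a continuous $u:\Theta\to\R$, define the quantile function
\[
Q(u,\beta)=\max\bigl\{p\le\max u:\ F(u<p)\le\beta\bigr\},\qquad\beta\in[0,1].
\]
Let $P(u,\cdot)$ be the least concave function above $Q(u,\cdot)$. With $w_x=w(\cdot,x)$, put
\[
V(x)=b(x)+mP(w_x,\alpha),\qquad x\in K\cup\{\out\}.
\]

\begin{definition}
A \emph{two-price referendum} fixes an outcome and assigns one of two taxes to each voter in advance. If at most $k$ voters report a gain below their tax, the outcome is implemented and the taxes are paid. Otherwise the outside option prevails and nobody pays.
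\end{definition}

\begin{theorem}\label{thm:opt}
Let types be i.i.d.\ from $F$ with support $\Theta$. There is a sequence $\varepsilon_m\to0$, depending only on $\Theta$, $K$, $\vbar$ and $F$, such that for all $q$, $c$ and $\theta_a$:
\begin{itemize}
\item[(i)] every admissible mechanism has $\E U_a\le\E V(x(\theta))+m\varepsilon_m$;
\item[(ii)] some admissible two-price referendum has $\E U_a\ge\max_xV(x)-m\varepsilon_m$.
\end{itemize}
\end{theorem}

No regularity of $F$ and no restriction on the shape of $\vbar$ is needed. The joint choice of a project, a tax schedule and a coalition reduces to the maximization of $V$.

\section{Implications}\label{sec:impl}

Throughout this section, types are as in Theorem~\ref{thm:opt}. A sequence of admissible mechanisms is \emph{asymptotically optimal} if $\E U_a=\max V-o(m)$.

\subsection{Information Rents}

\begin{corollary}\label{cor:rents}
For every continuous $u$, $P(u,1/2)\ge\int u\,dF$. Equality holds if and only if $u$ is uniformly distributed on a possibly degenerate interval. If $\liminf k/m\ge1/2$, every asymptotically optimal sequence has
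\[
\limsup\ \frac1m\sum_i\E U_i\le0 .
\]
\end{corollary}

Under simple majority, the rents of the coalition are thus paid for by the minority, and the electorate as a whole gains nothing per head.

\subsection{Linear Reservation Utility Profile}

Let $d=1$ and $c=nc_0$, where $c_0$ is fixed and strictly convex. Let the outside option be a level $x^\circ\in K$ financed by equal taxes, so that $\vbar(z)=zx^\circ-c_0(x^\circ)$. I identify $\out$ with $x^\circ$. Suppose that $k/m\to\alpha_0$, and define
\[
\beta^+=P(z\mapsto z,\ \alpha_0),\qquad \beta^-=-P(z\mapsto -z,\ \alpha_0).
\]
Let $x^\pm$ maximize $\beta^\pm x-c_0(x)$ over $K$.

\begin{corollary}\label{cor:linear}
Consider any asymptotically optimal sequence.
\begin{itemize}
\item[(i)] If $\beta^+\le\beta^-$, provision converges in probability to the median of $x^+$, $x^\circ$ and $x^-$.
\item[(ii)] If $\beta^+>\beta^-$, there is a threshold such that provision converges in probability to $x^+$ when $x^\circ$ is below it, and to $x^-$ when $x^\circ$ is above it.
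\end{itemize}
If $\alpha_0=1/2$ and $F$ is neither uniform nor degenerate, then $\beta^+>\E\theta_i>\beta^-$.
\end{corollary}

The two regimes have the shapes described in Proposition~2 of \citet{vb2024}. The last statement says that simple majority leads to the second regime for all but uniform priors. Provision then moves at least up to the efficient level from a low status quo, and at least down to it from a high one.

The levels can differ from those in that paper. The virtual values used there average to the unconcavified quantiles, because
\[
\int_{z<y}\Bigl(z+\frac{F}{f}\Bigr)dF+\int_{z>y}\Bigl(z-\frac{1-F}{f}\Bigr)dF=y .
\]

\subsection{Coalitions}

Consider the standard economy with $\Theta=[0,1]$. If the density is non-decreasing, the quantile function is concave. One price then suffices, and the coalition consists of the highest types.

If the density is non-increasing, the quantile function is convex and $P(w_1,\alpha)=\alpha$. The optimal referendum charges about a share $\alpha$ of the voters the highest possible value and exempts everyone else. Membership in the coalition is then unrelated to type.

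For example, let $f(z)=3/2-z$ and $\alpha=1/2$. A single price accepted by the upper half raises $0.382$ per voter, and perfect price discrimination raises $0.417$. The optimal referendum raises $0.5$.

\section{Extensions}\label{sec:ext}

\subsection{Confiscation}

A mechanism is \emph{anonymous} if permuting the voters' reports leaves the outcome unchanged and permutes the taxes. \citet{vb2024} imposes anonymous taxes to prevent the agenda-setter from singling out a victim. This cannot replace (NC).

\begin{proposition}\label{prop:conf}
Let $k\ge2$, and let types be i.i.d.\ and atomless. Then $\E U_a$ is unbounded over anonymous mechanisms satisfying \textup{(IC)} and \textup{(Q)}.
\end{proposition}

\subsection{Anonymity}

Drawing the voters' labels at random makes all of the above mechanisms symmetric \emph{ex ante}. The effect of anonymity \emph{ex post} depends on whether the agenda-setter can bear occasional losses.

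\begin{proposition}\label{prop:anon}
\textup{(i)} Consider the standard economy with $\Theta=[0,1]$, $\gamma<1$, i.i.d.\ types and $k/m\to\alpha_0$. If $\Pr(\theta_i<\gamma)>\alpha_0$, every sequence of anonymous admissible mechanisms has $\E x(\theta)\to0$.

\textup{(ii)} In Theorem~\ref{thm:opt}, let $F$ be atomless, and replace $U_a(\theta)\ge0$ in \textup{(Q)} by $\E U_a\ge0$. Then the upper bound continues to hold, and an anonymous mechanism attains $\max V-o(m)$.
\end{proposition}

If the cost per voter lies strictly between the median and the mean value, part (i) shows that no anonymous mechanism overcomes free-riding under simple majority. Theorem~\ref{thm:main} therefore has to treat equals unequally.

\subsection{The Voting Stage}

Condition (Q) counts votes according to reported types. A voter might instead misreport and then vote against the proposal. If $k\ge1$, applying Theorem~\ref{thm:main}(i) with $k-1$ in place of $k$ leaves a spare vote at every profile, so that no single voter can defeat the proposal in this way. This raises $\Lambda$ by at most $\sqrt{2/m}$, which the error term absorbs.

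\section{Conclusions}\label{sec:concl}

Among non-confiscatory mechanisms, one half is the largest majority share that always permits asymptotically efficient provision. It is also the largest that always permits the agenda-setter to take the entire surplus. A constitution that wants the first property without the second needs some instrument besides the quota.

Three questions remain. The error term in Theorem~\ref{thm:main} is unlikely to be sharp. For supermajorities, the prices come from an existence argument, and a simple explicit rule would be valuable. Finally, partners can gain by colluding, and I do not know the analogue of $\Lambda$ for coalition-proof mechanisms.

\appendix

\section{Proofs}

The letter $C$ denotes constants depending only on $\Theta$, $K$ and $\vbar$, which may change from line to line. I write $y^+=\max\{y,0\}$ and use two standard results.

\emph{Hoeffding's inequality} \citep{hoeffding1963}. A sum of at most $m$ independent variables, each in an interval of length one, exceeds its mean by $\tau$ or more with probability at most $e^{-2\tau^2/m}$.

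\emph{The local lemma} \citep[Corollary 5.1.2]{alon2016}. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none of them occurs.

\subsection{Proof of Lemma~\ref{lem:groves}}

If voter $i$'s report leads to outcome $x'$, her true net utility is $W(\theta,x')-\chi(x')-h_i(\theta_{-i})$. The truthful report maximizes this expression. \qed

\subsection{Proof of Lemma~\ref{lem:dissent}}

Let $\Theta=[\underline\theta,\overline\theta]$. Fix $i$ and $\theta_{-i}$, and write $u(z)=U_i(z,\theta_{-i})$ and $x(z)=x(z,\theta_{-i})$. By (IC), $u$ is convex and Lipschitz, with $u'=x\ge0$ almost everywhere. By (NC), there is a smallest $z_0$ with $u(z_0)\ge0$, and $u<0$ exactly on $[\underline\theta,z_0)$. Hence
\[
-u(\underline\theta)\le\int_{\underline\theta}^{z_0}x(z)\,dz\le\frac1s\int x\,\one\{u<0\}\,dF .
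\]
Integration by parts gives $\int u\,dF=u(\underline\theta)+\int x\,\frac{1-F}{f}\,dF$. Since $t_i=zx-u$,
\[
\int t_i\,dF\le\int x\Bigl(\psi+\frac{\one\{u<0\}}{s}\Bigr)dF .
\]
Integrate over $\theta_{-i}$ and sum over $i$. By (Q), the indicators add up to at most $k$ at every profile. \qed

\subsection{Proof of Proposition~\ref{prop:partner}}

Since $\sigma(i)\ne i$, Lemma~\ref{lem:groves} gives (IC). Type $z=\theta_{\sigma(i)}$ obtains zero, which gives (NC).

If $i$ has the highest type in her group, replacing $\theta_i$ by $\theta_{\sigma(i)}$ weakly lowers the surplus of every outcome, so $U_i\ge0$. There are $\lfloor m/2\rfloor$ groups. Moreover, the outcome $x=x(\theta)$ remains available after the replacement, so every voter has
\[
U_i(\theta)\le w(\theta_i,x)-w(\theta_{\sigma(i)},x).
\]
The right-hand sides add up to zero. Therefore $U_a=S-\sum_iU_i\ge S\ge0$, and the proposal has at least $1+\lfloor m/2\rfloor=\lceil n/2\rceil$ votes.

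For the converse, let $\gamma=0$ and let types be uniform on $[1,2]$. Then $\psi(z)=2z-2$ is non-negative and has mean one. Lemma~\ref{lem:dissent} gives $\E U_a\le\theta_a+m+k$, whereas $\E S=\theta_a+3m/2$. If $q>\lceil n/2\rceil$, then $k<m/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

\subsubsection*{Step 1: a stable project}
For $T\in\R^d$, let $X(T)$ maximize $b(x)+T\cdot x-\frac{\sqrt m}{2}|x|^2$ over $K$. Since $b$ is concave, the objective is strongly concave with modulus $\sqrt m$. Adding the optimality inequalities at $T$ and $T'$ gives
\[
\sqrt m\,|X(T)-X(T')|^2\le(T-T')\cdot(X(T)-X(T')),
\]
and hence
\begin{equation}\label{eq:lip}
|X(T)-X(T')|\le|T-T'|/\sqrt m .
\end{equation}
Define
\[
G(\theta)=\max_{x\in K}\Bigl\{W(\theta,x)-\frac{\sqrt m}{2}|x|^2\Bigr\}.
\]
The maximum is attained at $\hat x=X(\sum_j\theta_j)$. For every $z\in\Theta$,
\begin{equation}\label{eq:swap}
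0\le G(z,\theta_{-i})-G(\theta)-\bigl[w(z,\hat x)-w(\theta_i,\hat x)\bigr]\le C/\sqrt m .
\end{equation}
The left inequality holds because $\hat x$ is available at $(z,\theta_{-i})$. For the right one, let $x'$ be the maximizer at $(z,\theta_{-i})$. Then $G(z,\theta_{-i})-G(\theta)\le w(z,x')-w(\theta_i,x')$. This bound differs from the bracket by $(z-\theta_i)\cdot(x'-\hat x)$, and \eqref{eq:lip} applies.

\subsubsection*{Step 2: reference types}
The next lemma provides a substitute for the partner's type.

\begin{lemma}\label{lem:ref}
There are measurable functions $z_i=z_i(\theta_{-i})\in\Theta$ such that, at every $\theta$:
\begin{itemize}
\item[(a)] $w(z_i,\hat x)\le w(\theta_i,\hat x)+C/\sqrt m$ for all but at most $k$ voters;
\item[(b)] $\sum_i[w(\theta_i,\hat x)-w(z_i,\hat x)]\le A$, where $A=mB\Lambda(\alpha)+Cm^{3/4}(\log m)^{1/4}$.
\end{itemize}
If $q\le\lceil n/2\rceil$, one can take $A=0$.
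\end{lemma}

\begin{proof}
If $q\le\lceil n/2\rceil$, take $z_i=\theta_{\sigma(i)}$. The sum in (b) is zero, and in each group the voter with the largest $w(\theta_i,\hat x)$ satisfies the inequality in (a).

In general, partition the bounded set $\{(z,\vbar(z)):z\in\Theta\}\subset\R^{d+1}$ by cubes of side $1/m$. Choose one type from each non-empty cell. This gives a set $Y\subset\Theta$ with $|Y|\le(Cm)^{d+1}$. Let $y_j\in Y$ be the representative of $\theta_j$, and put
\[
x_y=X\Bigl(\sum_jy_j\Bigr),\qquad x_{y,i}=X\Bigl(\sum_{j\ne i}y_j\Bigr).
\]
By \eqref{eq:lip}, both are within $C/\sqrt m$ of $\hat x$. Thus a gain changes by at most $C/\sqrt m$ when a type is rounded or when one of these three projects is replaced by another.

I will assign a rank $r(i,y_{-i})\in\{0,\dots,m-1\}$ to each voter $i$ and each $y_{-i}\in Y^{m-1}$. Write $r_i=r(i,y_{-i})$. If $r_i\ge1$, let $z_i$ be the type with the $r_i$-th smallest value of $w(\cdot,x_{y,i})$ among the $y_j$, $j\ne i$. If $r_i=0$, let $z_i$ minimize $w(\cdot,x_{y,i})$ over $\Theta$. In both cases $z_i$ depends only on $y_{-i}$.

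Fix $y\in Y^m$. Let $\omega_1\le\dots\le\omega_m$ be the numbers $w(y_j,x_y)$ in increasing order, and let $\rho_i$ be the position of voter $i$, with ties broken by label. Put $\omega_0=\min_\Theta w(\cdot,x_y)$, so that $\omega_0\le\omega_1$ and $\omega_m-\omega_0\le B$. Order statistics and minima are $1$-Lipschitz in the supremum norm. Hence $w(z_i,\hat x)$ is within $C/\sqrt m$ of $\omega_{r_i}$ if $r_i<\rho_i$, and of $\omega_{r_i+1}$ otherwise. Also, $w(\theta_i,\hat x)$ is within $C/\sqrt m$ of $\omega_{\rho_i}$. It follows that the inequality in (a) holds whenever $r_i<\rho_i$, and that
\begin{equation}\label{eq:short}
\sum_i\bigl[w(\theta_i,\hat x)-w(z_i,\hat x)\bigr]\le\sum_{j=1}^m\omega_j-\sum_i\omega_{r_i}+C\sqrt m .
\end{equation}

Let $\tau=\sqrt{(m/2)\log(2em|Y|)}$, so that $\tau\le C\sqrt{m\log m}$. Let $\ell$ be the largest integer in $\{1,\dots,m-1\}$ with
\[
\frac{\ell(\ell+1)}{2m}+\tau\le k,
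\]
and let $\ell=0$ if there is none. I claim that the ranks can be chosen so that, for every $y\in Y^m$,
\begin{equation}\label{eq:good}
\#\{i:r_i\ge\rho_i\}\le k\qquad\text{and}\qquad\sum_i\omega_{r_i}\ge\sum_{j=1}^m\omega_j-B(m-\ell)-B\tau .
\end{equation}

If $\ell=0$, set all ranks to zero. Otherwise, draw the ranks $r(i,y_{-i})$ independently. Give probability $1/m$ to each of $1,\dots,\ell$, and the remaining probability to $0$. For a fixed $y$, the positions $\rho_i$ are a fixed permutation of $1,\dots,m$, and $r_1,\dots,r_m$ are independent. Therefore
\[
\E\,\#\{i:r_i\ge\rho_i\}=\sum_{j=1}^{\ell}\frac{\ell-j+1}{m}=\frac{\ell(\ell+1)}{2m}\le k-\tau
\]
and
\[
\E\sum_i\omega_{r_i}=\sum_{j=1}^{\ell}\omega_j+(m-\ell)\omega_0\ge\sum_{j=1}^m\omega_j-B(m-\ell).
\]
By Hoeffding's inequality, \eqref{eq:good} fails at $y$ with probability at most $2e^{-2\tau^2/m}=1/(em|Y|)$.

The failure at $y$ is determined by the $m$ variables $r(i,y_{-i})$. Another profile uses one of them only if it differs from $y$ in exactly one coordinate, and there are $m(|Y|-1)$ such profiles. The local lemma thus gives a choice of ranks with no failure. This proves the claim, and with it (a).

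Finally, either $\ell=m-1$, or the maximality of $\ell$ gives $(\ell+2)^2+2m\tau>2mk=2\alpha m^2$. In both cases
\[
m-\ell\le m\Lambda(\alpha)+2+\sqrt{2m\tau}.
\]
Together with \eqref{eq:short} and \eqref{eq:good}, this yields (b).
\end{proof}

\subsubsection*{Step 3: the mechanism}
By \eqref{eq:swap} and Lemma~\ref{lem:ref}(a), there is a number $\eta=C/\sqrt m$ such that, at every profile,
\begin{equation}\label{eq:yes}
G(z_i,\theta_{-i})\le G(\theta)+\eta\quad\text{for all but at most $k$ voters.}
\end{equation}
Set the hurdle $R=A+m\eta$. Choose $x(\theta)=\hat x$ if $G(\theta)>R$, and $x(\theta)=\out$ otherwise. Set taxes so that
\[
U_i(\theta)=\bigl(G(\theta)-R\bigr)^+-\bigl(G(z_i,\theta_{-i})-\eta-R\bigr)^+ .
\]
Lemma~\ref{lem:groves} applies with $\chi(x)=R+\frac{\sqrt m}{2}|x|^2$ on $K$ and $\chi(\out)=0$, so (IC) holds. Type $z_i$ obtains a non-negative utility, so (NC) holds. By \eqref{eq:yes}, at most $k$ voters have $U_i<0$.

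If $G(\theta)\le R$, then $W=0$ and every $U_i\le0$, so $U_a\ge0$. If $G(\theta)>R$, the left inequality in \eqref{eq:swap} gives
\[
U_i\le G(\theta)-G(z_i,\theta_{-i})+\eta\le w(\theta_i,\hat x)-w(z_i,\hat x)+\eta .
\]
By Lemma~\ref{lem:ref}(b), $\sum_iU_i\le R$. Since $W\ge G$, we obtain $U_a\ge G-R>0$. Hence (Q) holds, and in both cases
\[
\min\{W,U_a\}\ge(G-R)^+\ge S-R-\frac{\sqrt m}{2}\max_{x\in K}|x|^2\ge S-A-C\sqrt m .
\]
This proves both statements of part (i). \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Choose $s\in(0,1)$ with $1-s/2-\alpha_0/s\ge\Lambda(\alpha_0)-\varepsilon/3$. If $\alpha_0>0$, take $s=\sqrt{2\alpha_0}$, and otherwise take $s$ small. Let $f$ put mass $s$ uniformly on $[0,1]$ and mass $1-s$ uniformly on $[1-\varepsilon/3,1]$. Then $f\ge s$ and $\E\theta_i\ge1-s/2-\varepsilon/3$. Put $\gamma=\alpha_0/s+\varepsilon/3$. Evaluating the surplus at $x=1$ gives
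\[
\E S/m\ge\E\theta_i-\gamma\ge\Lambda(\alpha_0)-\varepsilon .
\]
The variables $\psi(\theta_i)$ are independent and bounded, with mean zero. Thus $\E|\sum_i\psi(\theta_i)|=O(\sqrt m)$. By (Q) and Lemma~\ref{lem:dissent},
\[
0\le\frac{\E U_a}{m}\le\E\Bigl[x(\theta)\Bigl(\frac{\theta_a+\sum_i\psi(\theta_i)}{m}+\frac{k}{ms}-\gamma\Bigr)\Bigr]\le-\frac{\varepsilon}{3}\,\E x(\theta)+o(1).
\]
So $\E x(\theta)\to0$ and $\E U_a/m\to0$. The remaining limit follows from $|W(\theta,x)|\le(n+\gamma m)x$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

\subsubsection*{Step 1: properties of $P$}
Extend $P$ by $P(u,\beta)=\max u$ for $\beta>1$. It is concave and non-decreasing in $\beta$. It is monotone in $u$, and adding a constant to $u$ adds that constant to $P$. Hence it is $1$-Lipschitz in $u$ for the supremum norm.

The functions $w_x$ are uniformly equicontinuous. For $\eta>0$, choose a radius such that each $w_x$ differs by at most $\eta$ between points at most that far apart. By compactness and full support, every ball of this radius centred in $\Theta$ has mass at least some $\kappa(\eta)>0$.

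Consider the ball around a minimizer of $w_x$. It shows that $Q(w_x,\beta)\le\min w_x+\eta$ for $\beta<\kappa(\eta)$. Therefore
\[
\min w_x\le P(w_x,\beta)\le\min w_x+\eta+B\beta/\kappa(\eta)\qquad\text{for all }\beta\ge0 .
\]
In particular, $P(w_x,0)=\min w_x$. By concavity, increments are largest at $\beta=0$, so
\begin{equation}\label{eq:mod}
\Delta(\delta):=\sup_{x,\beta}\bigl[P(w_x,\beta+\delta)-P(w_x,\beta)\bigr]\to0\qquad\text{as }\delta\to0 .
\end{equation}

\subsubsection*{Step 2: most voters face an almost fixed offer}
Fix an admissible mechanism. Write $u_i=U_i(\cdot,\theta_{-i})$, $x=x(\theta)$ and $t_i=t_i(\theta)$. By (IC), $u_i$ is a supremum of functions $w_{x'}$ minus constants. It therefore has the same modulus of continuity, and it varies by at most $B$. Taxes are bounded above by (NC), and then below by $U_a\ge0$, so they are integrable.

Define
\[
g_i(z)=u_i(z)-\bigl[w_x(z)-t_i\bigr],\qquad e_i=\max_z g_i(z).
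\]
By (IC), $g_i\ge0$. Since $g_i(\theta_i)=0$, we have $e_i\le2B$. Independence gives $\E\int u_i\,dF=\E U_i(\theta)$. With $\bar w(x)=\int w_x\,dF$, it follows that
\begin{equation}\label{eq:infl}
\sum_i\E\int g_i\,dF=\E\sum_i\bigl[w(\theta_i,x)-\bar w(x)\bigr]\le C\sqrt m .
\end{equation}
The inequality holds because, whatever $x$ is, the sum is at most
\[
\max_{x'\in K}|x'|\cdot\Bigl|\sum_i(\theta_i-\E\theta_i)\Bigr|+\Bigl|\sum_i\bigl(\vbar(\theta_i)-\E\vbar(\theta_i)\bigr)\Bigr| .
\]

If $e_i>3\eta$, then $g_i>\eta$ on a ball of mass at least $\kappa(\eta)$. By \eqref{eq:infl} and Markov's inequality,
\[
\frac1m\sum_i\E e_i\le3\eta+\frac{2BC}{\eta\,\kappa(\eta)\sqrt m}\qquad\text{for every }\eta>0 .
\]
Let $\zeta_m$ be the infimum of the right-hand side over $\eta$. Then $\zeta_m\to0$, and $\zeta_m$ does not depend on the mechanism.

\subsubsection*{Step 3: the upper bound}
Fix $\delta>0$, and define the shadow price of a dissenting vote by
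\[
\lambda(u)=\frac{P(u,\alpha+\delta)-P(u,\alpha)}{\delta}\ge0 .
\]
It is $(2/\delta)$-Lipschitz in $u$, and it is unchanged when a constant is added to $u$. For every $\pi\in[0,1]$,
\begin{equation}\label{eq:tangent}
P(u,\pi)\le P(u,\alpha+\delta)+\lambda(u)(\pi-\alpha).
\end{equation}
This follows from monotonicity if $\pi\in[\alpha,\alpha+\delta]$, and from concavity otherwise.

Let $\pi_i=F(u_i<0)$ and $d_i=\one\{U_i(\theta)<0\}$. By (NC), $\max u_i\ge0$, so $P(u_i,\pi_i)\ge Q(u_i,\pi_i)\ge0$. Moreover, $u_i$ depends only on $\theta_{-i}$, and $\pi_i=\E[d_i\mid\theta_{-i}]$. Taking expectations in \eqref{eq:tangent} gives
\[
0\le\E\bigl[P(u_i,\alpha+\delta)+\lambda(u_i)(d_i-\alpha)\bigr].
\]
Now replace $u_i$ by $w_x-t_i$, which is within $e_i$ of it. This yields
\[
\E t_i\le\E\bigl[P(w_x,\alpha+\delta)+\lambda(w_x)(d_i-\alpha)+(1+2/\delta)e_i\bigr].
\]
The multiplier $\lambda(w_x)$ is common to all voters, and $\sum_i(d_i-\alpha)\le0$ at every profile. Summing over $i$ and adding $\E b(x)$,
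\[
\E U_a\le\E V(x)+m\bigl[\Delta(\delta)+(1+2/\delta)\zeta_m\bigr].
\]
By \eqref{eq:mod}, the infimum of the bracket over $\delta$ tends to zero as $m\to\infty$. This proves (i).

\subsubsection*{Step 4: the referendum}
The function $V$ is continuous on $K$, so it has a maximizer $x^*$ in $K\cup\{\out\}$. If $x^*=\out$, propose $\out$ with no taxes. Otherwise, let $u=w_{x^*}$ and $\alpha'=(\alpha-m^{-1/3})^+$.

The function $Q(u,\cdot)$ is non-decreasing and right-continuous, hence upper semicontinuous. Its concave envelope at $\alpha'$ is therefore attained by a mixture of two points. So there are prices $\min u\le p\le p'\le\max u$ and a weight $\nu\in[0,1]$ with
\begin{equation}\label{eq:two}
(1-\nu)p+\nu p'=P(u,\alpha'),\qquad(1-\nu)F(u<p)+\nu F(u<p')\le\alpha' .
\end{equation}
If $\alpha'=0$, take $p=p'=\min u$, which nobody refuses.

Assign $p'$ to $\lfloor\nu m\rfloor$ voters and $p$ to the others. If $\alpha'>0$, the expected number of refusals is at most $k-m^{2/3}$. In either case, the proposal passes with probability at least $1-e^{-2m^{1/3}}$. When it passes, the agenda-setter receives a fixed amount, which is at least
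\[
V(x^*)-m\Delta(m^{-1/3})-B .
\]
If that fixed amount is negative, propose $\out$ with no taxes instead.

Accepting exactly when one's gain covers one's tax is a dominant strategy. Condition (Q) holds by construction, and (NC) holds because $p'\le\max u$. Since $c\ge0$, we have $V(x^*)\le Cm$, and (ii) follows. \qed

\subsection{Proofs of Section~\ref{sec:impl}}

\begin{proof}[Proof of Corollary~\ref{cor:rents}]
By Jensen's inequality,
\[
P(u,1/2)\ge\int_0^1P(u,\beta)\,d\beta\ge\int_0^1Q(u,\beta)\,d\beta=\int u\,dF .
\]
Equality throughout requires that $P$ be affine and equal to $Q$ almost everywhere. This means that $u$ is uniformly distributed, and the converse is immediate.

By \eqref{eq:infl}, $\E W\le\E[b(x)+m\bar w(x)]+C\sqrt m$. By the first part and \eqref{eq:mod}, this is at most $\max V+o(m)$. Hence $\sum_i\E U_i=\E W-\E U_a\le o(m)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
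Here $w_x(z)=z(x-x^\circ)+c_0(x^\circ)$, and $P$ is positively homogeneous in $u$. By \eqref{eq:mod}, $V/m$ converges uniformly to
\[
H(x)=\beta^+(x-x^\circ)^+-\beta^-(x^\circ-x)^+-c_0(x)+c_0(x^\circ),
\]
and $V(\out)=0=H(x^\circ)$. Theorem~\ref{thm:opt}(i) gives $\E[\max H-H(x(\theta))]\to0$. So provision converges in probability to the maximizer of $H$ whenever this is unique.

If $\beta^+\le\beta^-$, then $H$ is strictly concave, and its maximizer is the stated median. If $\beta^+>\beta^-$, then $H$ is the larger of the two functions $\beta^\pm(x-x^\circ)-c_0(x)+c_0(x^\circ)$. Their maximizers are $x^\pm$, and the difference of their maxima is affine in $x^\circ$ with slope $\beta^--\beta^+<0$. This gives (ii). The last statement follows from Corollary~\ref{cor:rents}, applied to $z$ and to $-z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conf}}

Partition $\Theta$ into $m-1$ cells of positive probability. Always choose $\out$. Fine voter $i$ an amount $M>0$ if the other voters occupy all the cells, and charge her nothing otherwise. This mechanism is anonymous and satisfies (IC). If anyone is fined, exactly one cell contains two voters, and these two are the only ones fined. So (Q) holds. Fines occur with positive probability, and $M$ is arbitrary. \qed

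\subsection{Proof of Proposition~\ref{prop:anon}}

(i) Choose $z<\gamma$ with $\Pr(\theta_i\le z)>\alpha_0$. Let $x_j$ be the provision when $j$ voters have type $z$ and the others have type $1$. By (IC), provision is non-decreasing in each report, so $x_j\ge x_{j+1}$.

If $j>k$, the low types all have the same utility and cannot all be overruled. Each of them therefore pays at most $zx_j$. If also $j<m$, a high type can secure $(1-z)x_{j+1}$ by reporting $z$. She therefore pays at most
\[
x_j-(1-z)x_{j+1}\le zx_j+(x_j-x_{j+1}).
\]
Now $U_a\ge0$ gives $\gamma x_j\le(z+1/m)x_j+(x_j-x_{j+1})$. For large $m$, it follows that
\[
x_j\le\Bigl(1-\frac{\gamma-z}{2}\Bigr)^{j-k-1}\qquad\text{for }j>k .
\]
Let $J=\#\{i:\theta_i\le z\}$. By monotonicity, $x(\theta)\le x_J$. By the law of large numbers, $J-k\to\infty$ in probability. Hence $\E x(\theta)\to0$.

(ii) The proof of the upper bound used $U_a\ge0$ only for the integrability of taxes, and $\E U_a\ge0$ suffices for that.

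For the lower bound, we may assume $x^*\ne\out$. Take $u$, $\alpha'$, $p$, $p'$ and $\nu$ as in \eqref{eq:two}, and always implement $x^*$. If $\alpha'=0$, charge everyone $\min u$.

Otherwise, choose a measurable $\xi:\Theta\to\mathbb Z_m$ which is uniformly distributed conditional on each non-null set among $\{u<p\}$, $\{p\le u<p'\}$ and $\{u\ge p'\}$. This is possible because $F$ is atomless. Let $\varphi:\mathbb Z_m\to\{p,p'\}$ assign $p'$ to $\lfloor\nu m\rfloor$ residues and $p$ to the rest. For $h\in\mathbb Z_m$, define
\[
D_h=\{z\in\Theta:\ u(z)<\varphi(h-\xi(z))\}.
\]
By \eqref{eq:two}, $F(D_h)\le\alpha'$. Call voter $i$ \emph{safe} if every $D_h$ contains at most $k-1$ of the other voters' types. Charge a safe voter $\varphi(\sum_{j\ne i}\xi(\theta_j))$, and charge any other voter $\min u$. This mechanism is anonymous and satisfies (IC) and (NC).

Let $h=\sum_j\xi(\theta_j)$. Every dissenter is safe and has her type in $D_h$. If there is a dissenter, her safety implies that $D_h$ contains the types of at most $k$ voters. So at most $k$ voters dissent.

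By Hoeffding's inequality, a given voter is unsafe with probability at most $me^{-2m^{1/3}}$. The sum $\sum_{j\ne i}\xi(\theta_j)$ is uniform on $\mathbb Z_m$. Hence
\[
\E t_i\ge P(u,\alpha')-B/m-Bme^{-2m^{1/3}},
\]
and $\E U_a\ge\max V-o(m)$ by \eqref{eq:mod}. If the resulting $\E U_a$ is negative, choose $\out$ with no taxes instead. \qed

\end{document}
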